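# On the Possible Regret Rates of Structural Causal Bandits with Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from related environments restrict the reward distributions that a causal bandit can face. We determine what such restrictions can do to the minimax regret. For every selection diagram over finite variables and every collection of source distributions, the minimax regret over compatible targets is either zero or $T^\alpha(\log T)^{\beta+o(1)}$ with rational $\alpha$ and $\beta$. The pairs that occur are exactly $(1/2,0)$ and those with $0\le\alpha<1/2$ and $0\le\beta\le1-\alpha$. Each is attained, up to constant factors, on one diagram with three variables. If every c-component is a bidirected clique, only zero and $\sqrt T$ are possible. The proof rests on a formula for the optimal regret that is accurate within a factor $O(\log\log T)$ and is attained by an index algorithm. The formula also covers finite source samples.

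## 1 Introduction

A bandit agent that knows nothing about its arms pays regret of order $\sqrt T$ in the worst case. In a structural causal bandit (Lee and Bareinboim, 2018), the arms are interventions on a causal model. Records from other environments can then reveal something about the arms before any is played.

Zhang and Bareinboim (2017) and Bellot et al. (2023) showed how to exploit such records. Park and Lee (2025) treat arbitrary diagrams with several observational and experimental sources. They transport an interval for each expected reward, remove arms that cannot be optimal, and clip a UCB index. Their regret bound improves as the intervals shrink. It has no matching lower bound, and it assumes that the source distributions are known exactly.

This leaves open how much a given collection of source data is worth. The data define a set of possible targets, and that set has a minimax regret. We ask which growth rates this regret can have, and how to attain the right one.

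**Example. (Two treatments and a biomarker)** Suppose the sources imply that a biomarker has the same unknown mean $t$ under two treatments, and that the first treatment beats the second by $\operatorname{sgn}(t)|t|^{3/2}$. Neither treatment can be pruned. Following the sign of the running biomarker average costs about $|t|^{3/2}\min\{T,t^{-2}\}\le T^{1/4}$. We will see that source data alone can force relations of this kind, without any parametric assumption.

**Contributions.** (1) We classify the minimax regret for all selection diagrams and all source data, down to the power of $\log T$. (2) We show that every rate in the classification occurs, and identify the confounding structures that allow only zero and $\sqrt T$. (3) We give an algorithm that matches any achievable regret guarantee within a factor $O(\log\log T)$, with exact or sampled sources.

## 2 Preliminaries

Capital letters denote variables and boldface denotes sets. Every observed variable has a finite domain, and the reward $Y$ takes values in $[0,1]$. Logarithms are natural unless marked otherwise. We use the conventions $0\cdot\infty=0$ and $0^0=1$.

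**Structural causal model.** A causal diagram $\mathcal G$ over $\mathbf V$ has an acyclic directed part and a bidirected part. A structural causal model (SCM) has mutually independent exogenous variables, one for each maximal bidirected clique, with arbitrary domains. Each $V\in\mathbf V$ is a function $f_V$ of its parents and of the exogenous variables of the cliques containing it. The *c-components* are the connected components of the bidirected part.

**Environments.** There is a target $\pi^*$ and there are finitely many sources $\pi^i$. The selection diagram specifies sets $\Delta^i\subseteq\mathbf V$, and $f_V^i=f_V^*$ for $V\notin\Delta^i$. All environments share the exogenous law. A change in an exogenous variable whose children all lie in $\Delta^i$ is represented by giving that variable another coordinate. The *source data* $\mathcal P$ are finitely many distributions $P^i_{\mathbf z}(\mathbf V)$, observational or experimental, generated by some such collection of models.

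Related work is in Appendix A, and the cited results we use are in Appendix B.

## 3 Minimax Regret with Transportability

The arms $\mathcal A$ are all interventions on subsets of $\mathbf V\setminus(\{Y\}\cup\mathbf N)$, including the empty one. Here $\mathbf N$ is the set of non-manipulable variables. The agent knows the horizon $T$ and observes $\mathbf V$ after each pull. Put $K=|\mathcal A|$ and $k=|\Omega_{\mathbf V}|\ge2$.

An *instance* $\theta$ lists the target law $P_a^\theta$ of each arm $a$. Let $\Delta_a(\theta)$ be the gap between the best expected reward and that of $a$, and let $N_T(a)$ count the pulls of $a$. The regret is $R_T(\theta)=\sum_a\Delta_a(\theta)\,\mathbb E_\theta N_T(a)$.

**Definition 1 (Minimax regret given the sources).** Let $\Theta(\mathcal P)$ be the set of instances arising from models that agree with the selection diagram and generate $\mathcal P$. Define
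$$R_T^\star=\inf_{\text{agents}}\ \sup_{\theta\in\Theta(\mathcal P)}R_T(\theta).$$

The agent may depend on $\mathcal P$ in any way. Asymptotic statements hold the diagram, domains and data fixed. Let
$$\mathcal R=\{(\alpha,\beta)\in\mathbb Q^2:\ 0\le\alpha<\tfrac12,\ 0\le\beta\le1-\alpha\}\ \cup\ \{(\tfrac12,0)\}.$$
Let $\mathcal G_3$ be the diagram with edges $W\leftarrow X\to Y$ and $W\leftrightarrow X\leftrightarrow Y$, and with $\mathbf N=\emptyset$.

**Theorem 1 (Classification of regret rates).**

(a) *For every selection diagram, every $\mathbf N$ and every $\mathcal P$, one of the following holds. Either some arm is optimal throughout $\Theta(\mathcal P)$ and $R_T^\star=0$, or*
$$R_T^\star=T^\alpha(\log T)^{\beta+o(1)}\qquad\text{for some }(\alpha,\beta)\in\mathcal R.$$

(b) *For every $(\alpha,\beta)\in\mathcal R$ there are finite domains and strictly positive observational source data on $\mathcal G_3$, with all $\Delta^i\subseteq\{X\}$, such that $R_T^\star\asymp T^\alpha(\log T)^\beta$.*

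(c) *If every c-component is a bidirected clique, then $R_T^\star=0$ or $R_T^\star\asymp\sqrt T$. Every other bidirected graph admits directed edges and a reward variable for which all the rates in (b) occur.*

For example, $\sqrt{\log T}$, $T^{1/4}$ and $T^{1/3}(\log T)^{2/3}$ are minimax rates of transport problems. The rates $T^{1/\pi}$, $(\log T)^2$ and $T^{1/3}\log T$ are not.

Part (a) uses only that $\Theta(\mathcal P)$ is semialgebraic. It therefore holds for every bandit with finitely many arms, finite feedback that includes the reward, and a semialgebraic model class. The three parts are proved in Appendices D, E and F.

## 4 Characterizing the Optimal Regret

This section works in a wider setting that includes sampled sources. Let $\Theta$ be any set of instances. Each instance now also specifies a law $P_s^\theta$ on $\Omega_{\mathbf V}$ for every $s$ in a finite set $\mathcal S$ of source experiments. Fix weights $w:\Theta\to[0,\infty)$ and numbers $m_s\ge0$. Definition 1 is the case $\Theta=\Theta(\mathcal P)$, $w=1$, $\mathcal S=\emptyset$.

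### 4.1 Forced Regret

Give each arm a budget of pulls. If the total budget is below $T$, the agent must exceed one of the budgets, and it must choose the first one to exceed using only the samples within the budgets. Regret is forced if every such choice is costly in some instance that those samples do not rule out.

**Definition 2 (Forced regret).** Take $n\in[0,T]^{\mathcal A}$, put $n_s=m_s$ for $s\in\mathcal S$, and take arbitrary reference laws $q_j$ on $\Omega_{\mathbf V}$ for $j\in\mathcal A\cup\mathcal S$. Define
$$D(\theta)=\sum_jn_j\,\mathrm{KL}(q_j\|P_j^\theta),\qquad I_a(n,q)=\sup_{\theta\in\Theta}\ w(\theta)\,(n_a+1)\,\Delta_a(\theta)\,e^{-D(\theta)}.$$
The *forced regret* is $\Gamma_T=\sup_{n,q}\min_aI_a(n,q)$.

### 4.2 An Index Algorithm

Put $J=K+|\mathcal S|$, $\Lambda_T=1+\log\big(2k(1+\log_2T)\big)$ and $\eta_T=1/(2kJ\Lambda_T)$. Note that $1/\eta_T=O(\log\log T)$.

> **Algorithm 1: Least forced regret**
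>
> 1. For $s\in\mathcal S$, let $q_s$ be the empirical law of $\lceil m_s/\eta_1\rceil$ source samples.
> 2. In each round, let $n_a$ be $\eta_T$ times the number of past pulls of $a$, and let $q_a$ be the empirical law of their outcomes. A law with no samples is arbitrary.
> 3. Pull an arm minimizing $I_a(n,q)$.

**Theorem 2 (Regret characterization).** *For all $\Theta$, $w$, $m$ and $T$:*

(i) *Every agent with at most $\lfloor m_s/(2K)\rfloor$ samples from each source satisfies*
$$\sup_\theta w(\theta)R_T(\theta)\ge\frac{\Gamma_T}{9K^2}.$$

(ii) *Algorithm 1 satisfies*
$$\sup_\theta w(\theta)R_T(\theta)\le\frac{2eK}{\eta_T}\,\Gamma_T.$$

The proof is in Appendix C. Neither bound has an additive term, so the theorem remains informative far below $\sqrt T$, and even below $\log T$.

Park and Lee (2025) ask for algorithms that account for sampling error in the sources. The weights give a general answer.

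**Corollary 1 (Finite source samples).** *Suppose some agent using $m_s$ samples from each source has $R_T(\theta)\le B(\theta)$ for all $\theta\in\Theta$, where $B>0$. Then Algorithm 1, with $w=1/B$ and $\lceil2Km_s/\eta_1\rceil$ samples, has*
$$R_T(\theta)\le\frac{18eK^3}{\eta_T}\,B(\theta)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Use Definition 2 with the numbers $2Km_s$. Part (i) gives $\Gamma_T\le9K^2$. Apply part (ii). ∎

The set $\Theta$ may also contain instances that violate the selection diagram, with a larger allowance $B$ on them. The corollary thus covers trade-offs between transfer and robustness as well.

## 5 Working Examples

We now describe the problems behind Theorem 1(b). Write $\hat y=2y-1$ for $y\in[0,1]$. The following tool turns a structured bandit with one side signal into a transport problem.

**Proposition 1 (Embedding).** *Let $\mathcal K\subseteq([0,1]\times[-1,1])^d$ be nonempty, compact and semialgebraic. There are $\varepsilon>0$, $\varepsilon'\in(0,\frac12]$ and strictly positive observational source data on $\mathcal G_3$, with all $\Delta^i\subseteq\{X\}$, as follows. The domain of $X$ is $\{0,\dots,d\}$, and $Y,W$ range over an equally spaced grid from $0$ to $1$.*

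(i) *In every compatible target, $(\mathbb E_{do(x)}\hat Y,\mathbb E_{do(x)}\hat W)_{x=1}^d\in\varepsilon\mathcal K$. The observational law is uniform, and so is the law of $(Y,W)$ under $do(X=0)$.*

(ii) *For each $(r_x,s_x)_{x=1}^d\in\mathcal K$ there is a compatible target in which, under $do(x)$, the variables $Y$ and $W$ are independent with probabilities proportional to $1+\varepsilon'r_x\hat y$ and $1+\varepsilon's_x\hat w$.*

We use $d=5$. The parameters are signs $\sigma_A,\sigma_B$ and numbers $\delta_A,\delta_B,g,h,t\in[0,1]$.

| Arm | Reward $r$ | Signal $s$ |
|---|---|---|
| $A_\sigma$, for $\sigma=\pm$ | $1-\delta_A\mathbb 1\{\sigma\ne\sigma_A\}$ | $0$ |
| $B_\sigma$, for $\sigma=\pm$ | $1-\delta_B\mathbb 1\{\sigma\ne\sigma_B\}$ | $\sigma_Bt$ |
| probe | $1-g$ | $\sigma_Ah$ |

Learning either sign identifies an optimal arm. The agent can learn $\sigma_A$ reliably from the probe at cost about $gh^{-2}\log T$. It can learn $\sigma_B$ while playing at cost about $\delta_Bt^{-2}$. It can also guess $\sigma_B$ at cost $\delta_BT$. Each task below bounds a weighted geometric mean of these three costs.

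**Task 1 ($\alpha>0$ or $\beta=0$).** Let $\mathcal K$ be given by
$$g=1,\qquad \delta_B^{\,1-\beta}\le t^{2(1-\alpha-\beta)}h^{2\beta}.$$

**Task 2 ($\alpha=0<\beta$).** Let $\mathcal K$ be given by
$$h=1,\qquad t=\delta_B,\qquad g=\delta_B^{(1-\beta)/\beta}.$$

Both sets are compact, and they are semialgebraic because the exponents are rational. Appendix E shows that their rate is $T^\alpha(\log T)^\beta$. It also shows that on Task 1 any agent whose online feedback is only the reward has worst-case regret $\Omega(\sqrt T)$. This includes trUCB of Park and Lee (2025), however tight its intervals.

## 6 Conclusion

Unless the source data already identify an optimal arm, their value to a causal bandit is described by two rational exponents, and we have found all possible pairs. When the c-components are cliques, transfer either removes regret or leaves its worst-case order unchanged. Two overlapping confounders suffice for every intermediate rate. One index rule attains all of these rates within a factor $O(\log\log T)$.

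## A Related Works

**Structural causal bandits.** The closest work is Park and Lee (2025), whose setting we adopt. Elahi et al. (2026) study non-manipulable variables without latent confounding. Matching bounds are known for mediator feedback (arXiv:2612.48989), with the mechanism chosen in the worst case. Our lower bounds hold separately for each collection of source data.

**Structured bandits.** Graves and Lai (1997) determine the coefficient of $\log T$ at a fixed instance, which does not determine the minimax rate. Bubeck et al. (2013) and Lattimore and Munos (2014) give conditions for bounded regret. The decision-estimation bounds of Foster et al. (2023) apply to far more general problems than ours. They match up to logarithmic factors and an estimation term, so they do not determine $\beta$. Theorem 2 narrows the gap to $\log\log T$, at the price of constants polynomial in the numbers of arms and outcomes.

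Our index is related to regret balancing (Abbasi-Yadkori et al., 2020) and to the divergence index of Honda and Takemura (2015). Its analysis uses the standard change of measure (Garivier et al., 2019) and peeling (Garivier and Cappé, 2011). Lattimore (2015) studied achievable regret profiles for unstructured bandits.

**Classifications of regret.** Finite partial monitoring has four minimax rates (Bartók et al., 2014), while infinite outcome spaces allow a continuum of exponents (Lattimore, 2022). Margin conditions produce exponents below $1/2$ in bandits with covariates (Goldenshluger and Zeevi, 2009), and the arms $B_\pm$ use the same effect. We know of no earlier classification of rates for transport problems or for semialgebraic bandits.

**Partial identification.** Lemma 1 is the argument of Rosset et al. (2018); see also Zhang et al. (2022). The linear description of clique c-components follows Zaffalon et al. (2020), and Bellot (2026) studies when causal bounds are linear programs. Proposition 1 combines instrumental inequalities of the type in Song et al. (2024) with an encoding of arithmetic in the style of Mnëv (1988). Lemma 2 is a bounded-distance form of the polyhedral structure of logarithmic limit sets (Alessandrini, 2013).

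## B Background

**Semialgebraic sets.** Projections of semialgebraic sets are semialgebraic. A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak et al., 1998, Theorems 2.2.1 and 2.7.2).

**Resolution.** A compact semialgebraic set is the image of a compact real-analytic manifold under an analytic map. Suppose an analytic function on such a manifold vanishes identically on no component. After composition with a surjective analytic map from another compact analytic manifold, it is locally a coordinate monomial times a nonvanishing analytic function (Bierstone and Milman, 1988, Theorem 0.1 and Section 4).

**Hoffman's bound.** For a polyhedral cone $\mathcal C$ and a linear map $\xi$, every $p\in\mathcal C$ lies within $O(\|\xi(p)\|)$ of $\mathcal C\cap\ker\xi$ (Hoffman, 1952).

**Regret and concentration.** Regret $O(\sqrt{KT})$ is always achievable (Audibert and Bubeck, 2009). Write $\mathrm{kl}$ for binary relative entropy. The maximal Chernoff inequality for Bernoulli averages is
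$$\Pr\big(\exists j\ge j_0:\ \mathrm{kl}(\bar p_j,p)>u\big)\le2e^{-j_0u}.\tag{1}$$
For sums $S_j$ of bounded variables with constant conditional mean $\mu$, the maximal Azuma–Hoeffding inequality is
$$\Pr\big(\exists j\ge j_0:\ |S_j/j-\mu|\ge u\big)\le2e^{-cj_0u^2},\tag{2}$$
where $c>0$ depends only on the bound.

**Relative entropy.** Put $\psi(q,p)=q\log(q/p)-q+p\ge0$. Then $\mathrm{KL}(Q\|P)=\sum_o\psi(Q(o),P(o))$, and in particular $\psi\le\mathrm{kl}$. Let $\ell(y)=1+\log y$. For $p>0$,
$$\psi(q,p)\asymp(\sqrt q-\sqrt p)^2\,\ell(\max\{1,q/p\})\tag{3}$$
with absolute constants. Indeed, the ratio of the two sides is a positive continuous function of $q/p$, with limits $1,2,1$ at $0,1,\infty$.

## C Proof of the Regret Characterization

Draw in advance an independent sequence of samples for each arm. The $i$-th pull of an arm reveals its $i$-th sample.

**Proof of Theorem 2(i).** Fix $n$ and $q$, and put $b_j=\lfloor n_j/(2K)\rfloor$. Let $E_a$ be the event that $a$ is the first arm selected more than $b_a$ times. Since $\sum_ab_a<T$, exactly one of these events occurs. Each is determined by the agent's randomness and the first $b_j$ samples of every $j\in\mathcal A\cup\mathcal S$.

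When the samples are drawn from $q$, some $E_a$ has probability $p\ge1/K$. Let $p_\theta$ be its probability under $\theta$. By data processing,
$$p\log(p/p_\theta)-p\le\mathrm{kl}(p,p_\theta)\le D(\theta)/(2K).$$
Hence $p_\theta\ge e^{-D(\theta)}/(eK)$. Moreover,
$$R_T(\theta)\ge(b_a+1)\,\Delta_a(\theta)\,p_\theta,\tag{4}$$
and $b_a+1\ge(n_a+1)/(2K+1)$. Multiplying by $w(\theta)$ and taking the supremum over $\theta$ gives the lower bound $I_a(n,q)/(9K^2)$. Since $n$ and $q$ were arbitrary, the claim follows. ∎

**Proof of Theorem 2(ii).** Fix the true instance $\theta$. For an arm $a$, let
$$Z_a=\max_{1\le i\le T}\ i\,\mathrm{KL}(\bar P_{a,i}\|P_a^\theta),$$
where $\bar P_{a,i}$ is the empirical law of its first $i$ samples. If $Z_a>x$, then $i\,\mathrm{kl}(\bar P_{a,i}(o),P_a^\theta(o))>x/k$ for some $i$ and some outcome $o$. Applying (1) on each block $2^u\le i<2^{u+1}$ gives
$$\Pr(Z_a>x)\le2k(1+\log_2T)\,e^{-x/(2k)}=e^{\Lambda_T-1-x/(2k)}.$$
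Thus $Z_a/(2k)$ is stochastically dominated by $\Lambda_T-1$ plus a standard exponential variable. Since $\Lambda_T\ge2$, we get $\mathbb Ee^{J\eta_TZ_a}\le2e$.

For a source $s$, let $Z_s$ be its sample size times $\mathrm{KL}(q_s\|P_s^\theta)$. The same argument with one block gives $\mathbb Ee^{J\eta_1Z_s}\le2e$. In every round,
$$D(\theta)\le Z:=\eta_T\sum_aZ_a+\eta_1\sum_sZ_s,$$
and $\mathbb Ee^Z\le2e$ by convexity.

Consider the last pull of an arm $a$. At that time its index is the smallest, so it is at most $\Gamma_T$. Also $n_a+1\ge\eta_TN_T(a)$. Therefore
$$w(\theta)\,\Delta_a(\theta)\,N_T(a)\le\Gamma_T\,e^Z/\eta_T.$$
Sum over the arms and take expectations. ∎

**Remark 1.** This proof uses only pairs $(n,q)$ in which every product $n_aq_a(o)$ is zero or at least $\eta_T$. Part (ii) therefore holds with the supremum in $\Gamma_T$ restricted to such pairs.

## D Rationality of the Exponents

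### D.1 Two Geometric Lemmas

**Lemma 1.** *The set $\Theta(\mathcal P)$ is semialgebraic.*

*Proof.* Collect the finitely many source and target probabilities into a vector. This vector is an expectation over any one exogenous variable. By Carathéodory's theorem, that variable can be given a support of bounded size without changing the vector. Do this for each exogenous variable in turn.

Finitely many choices of mechanisms remain. For each choice, the vector is a polynomial function on a product of simplices. Impose the source data and project onto the target coordinates. ∎

Write $\operatorname{Log}$ for the coordinatewise logarithm. Polyhedral cones are closed and have their apex at the origin.

**Lemma 2.** *If $S\subseteq(0,\infty)^m$ is nonempty and semialgebraic, then $\operatorname{Log}S$ is at finite Hausdorff distance from a finite union of rational polyhedral cones.*

*Proof.* Map $S$ into $(0,1)^m$ by $s_i\mapsto s_i/(1+s_i)$. Write the closure of the image as $\varphi(M)$, with $M$ a compact analytic manifold and $\varphi$ analytic. Discard the components on which $\prod_i\varphi_i(1-\varphi_i)$ vanishes identically. By resolution, we may assume that this product is locally a monomial times a nonvanishing function. By unique factorization, the same holds for each factor.

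Cover $M$ by finitely many coordinate cubes $|u_j|\le1$ on which these representations hold. Off the coordinate hyperplanes of such a cube,
$$\log\frac{\varphi_i}{1-\varphi_i}=\sum_ja_{ij}\log|u_j|+O(1),\qquad a_{ij}\in\mathbb Z.$$
The image is therefore at bounded distance from an integer linear image of the negative orthant. The union of these images has the same closure as $\operatorname{Log}S$. ∎

### D.2 Proof of Theorem 1(a)

If some arm is always optimal, playing it gives zero regret. Assume there is no such arm. Taking $n=0$ in Theorem 2(i) shows that $R_T^\star$ is bounded away from zero. It is nondecreasing in $T$, and restarting gives $R_{2T}^\star\le2R_T^\star$. So $F(\tau)=\log R^\star_{\lceil e^\tau\rceil}$ satisfies
$$F(\tau+O(1))=F(\tau)+O(1),\qquad -O(1)\le F(\tau)\le\tau/2+O(1).\tag{5}$$
Write $\lambda=\log\tau$. We must prove that $F(\tau)=\alpha\tau+(\beta+o(1))\lambda$ for some $(\alpha,\beta)\in\mathcal R$.

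**Step 1: Reduction to polyhedra.** Let $j=(a,b,o)$ range over $\mathcal A^2\times\Omega_{\mathbf V}$. Let $S$ consist of the positive vectors $(T,R,(x_j),(y_j),(z_a))$ with $T,y_j,z_a\ge1$ that have the following property. There are $n\in[0,T]^{\mathcal A}$, reference laws $q$, and instances $\theta_a\in\Theta(\mathcal P)$ such that, for all $j=(a,b,o)$,
$$
\begin{aligned}
(n_a+1)\,\Delta_a(\theta_a)&\ge Rz_a,\\
n_b\Big(\sqrt{q_b(o)}-\sqrt{P_b^{\theta_a}(o)}\Big)^2&\le x_j,\\
n_b\,q_b(o)&\le y_j\,n_b\,P_b^{\theta_a}(o).
\end{aligned}
$$
By Lemma 1, $S$ is semialgebraic. Let $\mathcal U$ be the union of cones given by Lemma 2.

Write the coordinates of a point $p$ of $\operatorname{Log}S$ or $\mathcal U$ as $\tau(p),\rho(p),\xi_j(p),\upsilon_j(p),\zeta_a(p)$. The coordinates $\tau,\upsilon_j,\zeta_a$ are nonnegative on $\operatorname{Log}S$, and hence on the cones. Define the *defect*
$$\operatorname{def}(p)=\max_{j=(a,b,o)}\big[\xi_j(p)+\log(1+\upsilon_j(p))-\log(1+\zeta_a(p))\big]^+.$$

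We prove three claims for $\operatorname{Log}S$. By (5) they are unaffected by bounded changes of $p$, so they hold for $\mathcal U$ too.

*Claim 1. Every $p$ satisfies $F(\tau(p))\ge\rho(p)-\operatorname{def}(p)-O(1)$.*

By (3), $D(\theta_a)\le A\,\ell(z_a)$, where $A=Ce^{\operatorname{def}(p)}\ge1$. Replace $n$ by $n/A$. Every index is then at least $(Rz_a/A)e^{-\ell(z_a)}=R/(eA)$. Apply Theorem 2(i).

*Claim 2. Every $p$ satisfies $F(\tau(p))\ge\rho(p)-\max_j\xi_j(p)^+-O(1)$.*

Let $A=\max\{1,\max_jx_j\}$. Repeat the proof of Theorem 2(i) with budgets $\lfloor n_b/(4kK^3A)\rfloor$. The squared Hellinger distance $\sum(\sqrt Q-\sqrt P)^2$ is subadditive over products. So it is at most $1/(4K^2)$ between the laws of the budgeted samples under $q$ and under $\theta_a$. Their total variation distance is then at most $1/(2K)$. Some $E_a$ thus has probability at least $1/(2K)$ under $\theta_a$, and (4) gives regret $\Omega(R/A)$.

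*Claim 3. For every large $\tau$ there is a point $p$ with*
$$\tau(p)=\tau+O(1),\quad\rho(p)=F(\tau)+O(\log\lambda),\quad\zeta_a(p)=O(\tau),\quad\upsilon_j(p)=O(\tau\lambda),$$
$$\xi_j(p)=\log(1+\zeta_a(p))-\log(1+\upsilon_j(p))+O(1)\qquad\text{for }j=(a,b,o).$$

Let $T=\lceil e^\tau\rceil$ and $R=\eta_TR_T^\star/(4eK)$. By Theorem 2(ii), some pair $(n,q)$ as in Remark 1 has all its indices above $R$. Choose instances $\theta_a$ witnessing this, and put $z_a=e^{D(\theta_a)}$. Then $z_a\le(T+1)/R$, so $\log z_a=O(\tau)$.

Put $y_j=\max\{1,q_b(o)/P_b^{\theta_a}(o)\}$ if $n_bq_b(o)>0$, and $y_j=1$ otherwise. By (3), the choice $x_j=C\ell(z_a)/\ell(y_j)$ gives a point of $S$. If $y_j>4$, then $x_j\ge n_bq_b(o)/4\ge\eta_T/4$. Hence $\ell(y_j)=O(\tau\lambda)$ in all cases, which proves the claim.

**Step 2: The exponent $\alpha$.** Define
$$\alpha=\max\{\rho(p):\ p\in\mathcal U,\ \xi(p)=0,\ \tau(p)=1\}.$$

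The point of $S$ from Claim 3 has all $x_j\le C\tau$. Dividing $n$ by $C\tau$ gives another point of $S$, with first coordinates $T/(C\tau)$ and $R/(C\tau)$ and with all $x_j=1$. By Hoffman's bound, its logarithm is within $O(1)$ of $\mathcal U\cap\ker\xi$. So the program defining $\alpha$ is feasible.

Claim 2, applied along rays, and (5) bound the program by $1/2$. As the maximum of finitely many rational linear programs, $\alpha$ is attained and rational.

The rescaled point gives $\log R-\lambda\le\alpha(\tau-\lambda)+O(1)$. Together with Claim 2 along an optimal ray, this yields
$$\alpha\tau-O(1)\ \le\ F(\tau)\ \le\ \alpha\tau+(1-\alpha)\lambda+O(\log\lambda).\tag{6}$$
Let $\beta=\limsup_{\tau\to\infty}(F(\tau)-\alpha\tau)/\lambda$. By (5) and (6), we have $0\le\alpha\le1/2$ and $0\le\beta\le1-\alpha$, and $\beta=0$ if $\alpha=1/2$. It remains to show that $\beta$ is a limit and is rational.

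**Step 3: A second linear program.** Take horizons $\tau_\nu\to\infty$ realizing the limsup, with $\lambda_\nu=\log\tau_\nu$ and with points $p_\nu\in\mathcal U$ from Claim 3. Pass to a subsequence lying in one cone
$$\mathcal C=\{p:\ f_i(p)\ge0\ \text{for all }i\in\mathcal I\}.$$
The $f_i$ are rational linear forms, and we include the coordinates $\tau,\upsilon_j,\zeta_a$ among them.

Pass to a further subsequence so that $f_i(p_\nu)/\lambda_\nu$ is bounded for $i$ in a set $\mathcal J$ and tends to infinity for the other $i$. All coordinates of $p_\nu$ are $O(\tau_\nu\lambda_\nu)$, so we may also assume that the limits
$$c_i^*=\lim_\nu\frac{\log(1+f_i(p_\nu))}{\lambda_\nu}\in[0,1]$$
exist. They vanish on $\mathcal J$. Indexing these numbers by the forms themselves, we also have $c^*_\tau=1$.

Let $\mathcal L$ be the common kernel of the forms $\xi_j$, $\rho-\alpha\tau$, and $f_i$ for $i\in\mathcal J$. Put
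$$\mathcal L^+=\{u\in\mathcal L:\ f_i(u)>0\ \text{for all }i\notin\mathcal J\}.$$
The forms defining $\mathcal L$ are $O(\lambda_\nu)$ at $p_\nu$. So the orthogonal projection $u_\nu$ of $p_\nu$ onto $\mathcal L$ is within $O(\lambda_\nu)$ of $p_\nu$. It follows that $f_i(u_\nu)/f_i(p_\nu)\to1$ for $i\notin\mathcal J$, and $u_\nu\in\mathcal L^+$ eventually.

Apply Lemma 2 again, to $\{(f_i(u))_{i\notin\mathcal J}:u\in\mathcal L^+\}$, and call the resulting union of cones $\mathcal E$. It is closed and invariant under scaling, so it contains $(c^*_i)_{i\notin\mathcal J}$.

Let $\mathcal B$ be the set of numbers $\rho(p')-\alpha\tau(p')$ over all pairs $(c,p')$ satisfying
$$c\ge0,\qquad c_\tau=1,\qquad c_i=0\ \ (i\in\mathcal J),\qquad(c_i)_{i\notin\mathcal J}\in\mathcal E,$$
$$f_i(p')\ge0\ \ (i\in\mathcal J),\qquad\xi_j(p')=c_{\zeta_a}-c_{\upsilon_j}\ \ (j=(a,b,o)).$$
This is a finite union of projections of rational polyhedra.

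We check that $\beta\in\mathcal B$. By Claim 3,
$$(\xi,\ \rho-\alpha\tau)(p_\nu/\lambda_\nu)\ \longrightarrow\ \big((c^*_{\zeta_a}-c^*_{\upsilon_j})_j,\ \beta\big).$$
The left side lies in a linear image of the polyhedral cone $\{f_i\ge0,\ i\in\mathcal J\}$. That image is closed, so the limit has a preimage $p'$ in the cone. The pair $(c^*,p')$ shows that $\beta\in\mathcal B$.

**Step 4: Every element of $\mathcal B$ is a lower bound.** Take $\beta'\in\mathcal B$ with witnesses $(c,p')$, and any large $\tau$. By the definition of $\mathcal E$, there is $u\in\mathcal L^+$ with
$$\log f_i(u)=(\lambda-2\log\lambda)\,c_i+O(1)\qquad(i\notin\mathcal J).$$
Put $p=\kappa u+\lambda p'$, with $\kappa$ chosen so that $\tau(p)=\tau$. Since $\tau(u)\asymp\tau/\lambda^2$, we have $\kappa\asymp\lambda^2$.

For $i\in\mathcal J$, we have $f_i(p)=\lambda f_i(p')\ge0$. For $i\notin\mathcal J$, the term $\kappa f_i(u)=\Omega(\lambda^2)$ dominates $\lambda f_i(p')$. Hence $p\in\mathcal C$, and
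$$\log(1+f_i(p))=c_i\lambda+O(\log\lambda)\qquad\text{for all }i.$$
Also $\xi_j(p)=\lambda(c_{\zeta_a}-c_{\upsilon_j})$, so $\operatorname{def}(p)=O(\log\lambda)$. Finally, $\rho(p)=\alpha\tau+\beta'\lambda$. Claim 1 now gives
$$F(\tau)\ge\alpha\tau+\beta'\lambda-O(\log\lambda).$$

Taking $\beta'=\beta$ shows that the limsup is a limit. Taking arbitrary $\beta'$ shows that $\beta=\max\mathcal B$, which is rational. ∎

## E Realizing Every Rate

### E.1 Proof of Proposition 1

**Bilinear equations.** Write $\mathcal K=\bigcup_i\{p_{ij}\ge0\text{ for all }j\}$. A point lies in $\mathcal K$ exactly when
$$\prod_i\sum_j(p_{ij}-v_{ij}^2)^2=0$$
has a real solution $v$. Compute this polynomial by additions and multiplications, with a new variable for each constant and each gate. Set the output to zero, and add a separate variable $z_0=1$.

We obtain a system in $z_0,\dots,z_M$. It consists of constant equations $z_i=c_i$ and of the gate equations
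$$z_iz_0+z_0z_j-z_lz_0=0,\qquad z_iz_j-z_lz_0=0.$$
Add the trivial equations $z_iz_0-z_0z_i=0$ for $i\ge1$. Within each bilinear equation, the ordered index pairs are distinct.

Every solution projects into $\mathcal K$. By compactness, the choice $v_{ij}=\sqrt{p_{ij}^+}$ gives a bounded set $\mathcal Z$ of solutions projecting onto $\mathcal K$.

**Witness laws.** Let $\Sigma=\{\star\}\cup\{(i,\pm):0\le i\le M\}$ and $N=|\Sigma|$. Identify $\Sigma$ with the equally spaced $N$-point grid in $[0,1]$, and let $\kappa$ be the average of $\hat y^2$ over it.

Write $O_x=(Y_x,W_x)$ for the potential outcomes under $do(x)$, so that $(O_0,\dots,O_d)$ takes values in $\Omega=(\Sigma^2)^{d+1}$. In every model on $\mathcal G_3$, the vectors $(Y_x)_x$ and $(W_x)_x$ are independent. All environments share them, because $\Delta^i\subseteq\{X\}$.

Fix a small $\gamma>0$. For $z\in\mathcal Z$ with projection $(r_x,s_x)_x$, and for $x\ge1$, put
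$$\phi_x(i,\pm)=\chi_x(i,\pm)=\pm z_i,\qquad\phi_x(\star)=r_x,\qquad\chi_x(\star)=s_x.$$
Define a law $\nu_z$ on $\Omega$ as follows. Let $Y_0$ be uniform. Given $Y_0=u$, let the other $Y_x$ be independent with probabilities $(1+\gamma\phi_x(u)\hat y)/N$. Define $(W_x)_x$ independently in the same way, using $\chi_x$. Each $\nu_z$ is within $O(\gamma)$ of the uniform law, uniformly in $z$.

A *test* is a triple $(x,x',I)$, with $x,x'\ge1$ and $\emptyset\ne I\subsetneq\Sigma^2$, for which the three sums
$$\sum_{(u,v)\in I}\phi_x(u),\qquad\sum_{(u,v)\in I}\chi_{x'}(v),\qquad\sum_{(u,v)\in I}\phi_x(u)\chi_{x'}(v)\tag{7}$$
do not depend on $z\in\mathcal Z$. Consider the following events:

- the whole space $\Omega$;
- $\{O_0=o\}$, for each $o\in\Sigma^2$;
- $\{O_0\in I,\ Y_x=y,\ W_{x'}=w\}$, for each test and each $y,w$.

Each event is a product $E=\prod_x\mathcal O_x$, and has the same probability $c_E$ under all $\nu_z$.

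**One source for each event.** In any environment, on $E$ the observed pair $(Y,W)$ lies in $\mathcal O_X$, whatever value $X$ takes. Its observational table $P$ therefore satisfies
$$\Pr(E)\le\sum_xP\big(X=x,\ (Y,W)\in\mathcal O_x\big).\tag{8}$$
We construct a positive table $P_E$ that makes the right side equal to $c_E$ and can be generated from every $\nu_z$.

Form a bipartite graph between the points $\omega\in\Omega$ and the pairs $(x,o)$. Join $\omega$ to $(x,\omega_x)$ if $\omega\in E$ or $\omega_x\notin\mathcal O_x$. Every vertex has an edge. The components are as follows.

- The set $E$, together with the pairs having $o\in\mathcal O_x$, is one component. Indeed, two points of $E$ that differ in one coordinate have a common neighbor.
- For a test event, at least two factors $\mathcal O_x$ are proper. Any two remaining pairs with different $x$ have a common neighbor, so the rest of the graph is one component.
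- For $E=\{O_0=o\}$, the remaining components correspond to the other values of $O_0$.

In all cases, the $\nu_z$-mass of each component does not depend on $z$.

Split the uniform mass of each $\omega$ equally among its edges. Rescale each component to have its common $\nu_z$-mass. Let $P_E$ be the resulting marginal on the pairs $(x,o)$. It is positive and independent of $z$, and it makes the right side of (8) equal to $c_E$.

The marginal on $\Omega$ differs from $\nu_z$ by $O(\gamma)$, with total difference zero on each component. Route this difference along a spanning tree of each component, keeping the marginal $P_E$ fixed. Each edge weight changes by $O(\gamma)$, so all weights stay positive when $\gamma$ is small. The weights now define a conditional law of $X$ given $\omega$. This is a valid mechanism, since $X$ reads the exogenous variables of both $Y$ and $W$.

The table $P_\Omega$ is uniform. Use its mechanism in the target, and supply $P_\Omega$ through a source with $\Delta^i=\emptyset$. Supply each other $P_E$ through a source with $\Delta^i=\{X\}$. Every $\nu_z$ is then compatible with the data. Since $\sum_u\phi_x(u)=r_x$ and $\sum_v\chi_x(v)=s_x$, part (ii) holds with $\varepsilon'=\gamma/N$.

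**Every compatible model encodes a solution.** Take any model generating these sources. By (8), $\Pr(E)\le c_E$ for every listed event. The events $\{O_0=o\}$ partition $\Omega$, so equality holds for them and $O_0$ is uniform. The events of a test partition $\{O_0\in I\}$, so equality holds for them as well.

In this model, define
$$\phi_x(u)=\frac{\mathbb E[\hat Y_x\mid Y_0=u]}{\gamma\kappa},\qquad\chi_x(v)=\frac{\mathbb E[\hat W_x\mid W_0=v]}{\gamma\kappa}.$$
By independence, the sums (7) are fixed multiples of the expectations of $\hat Y_x$, $\hat W_{x'}$ and $\hat Y_x\hat W_{x'}$ on $\{O_0\in I\}$. They therefore take their witness values for every test. We use four kinds of tests, for all $x,x'\ge1$.

1. For a constant equation $z_i=c_i$, the set $I=\{((i,+),(i,+))\}$ gives $\phi_x(i,+)=\chi_{x'}(i,+)=c_i$.
2. The set $\{(i,+),(i,-)\}\times\{(0,+)\}$ gives $\phi_x(i,-)=-\phi_x(i,+)$. Its transpose gives the same for $\chi_{x'}$.
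3. For a bilinear equation $\sum_l\sigma_lz_{i_l}z_{j_l}=0$ with signs $\sigma_l$, let $I$ consist of the pairs $((i_l,+),(j_l,\sigma_l))$ and $((i_l,-),(j_l,-\sigma_l))$. All three witness sums vanish. Using the second kind of test, we get $\sum_l\sigma_l\,\phi_x(i_l,+)\,\chi_{x'}(j_l,+)=0$.
4. If $z_i$ is the coordinate $r_x$, the set $\{\star,(i,-)\}\times\{(0,+)\}$ gives $\phi_x(\star)=\phi_x(i,+)$. The transposed construction treats $s_{x'}$.

The first kind gives $\phi_x(0,+)=\chi_{x'}(0,+)=1$. The third kind, applied to the trivial equations, then shows that $\phi_x(i,+)$ and $\chi_{x'}(i,+)$ have a common value $z_i$ for all $x,x'$. The remaining tests of the first and third kinds show that $z$ solves the system. Its projection $(r_x,s_x)_x$ therefore lies in $\mathcal K$.

Averaging over $u$ and $v$ gives $\mathbb E\hat Y_x=\varepsilon r_x$ and $\mathbb E\hat W_x=\varepsilon s_x$, with $\varepsilon=\gamma\kappa/N$. The target's observational law is $P_\Omega$. This proves (i). ∎

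### E.2 Proof of Theorem 1(b)

Apply Proposition 1 to the appropriate task. Put $L=\log T$ and $R=T^\alpha L^\beta$, and let $T$ be large. Intervening on $W$ does not affect the reward. Arms that do not set $X$ to one of the five listed values have $r=0$. All gaps are thus $\varepsilon/2$ times the gaps in $r$, and the best value of $r$ is $1$.

**Following the sign.** The observation $\hat W/\varepsilon$ is bounded and has the signal of the pulled arm as its mean. Let $S_j$ be the sum of the first $j$ such observations from $B_\pm$. To *follow the sign* is to play $B_{\operatorname{sgn}S_j}$ next, breaking ties arbitrarily. By (2), the choice is wrong with probability at most $2e^{-cjt^2}$. The expected cost is therefore
$$O\big(\delta_B\min\{T,t^{-2}\}\big).\tag{9}$$

**Upper bound for Task 1.** Pull the probe $\lceil R\rceil$ times. With probability at least $1-1/T$, its average observation is within $u=C\sqrt{L/R}$ of $\sigma_Ah$. The complementary event contributes $O(1)$ regret.

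If the average exceeds $u$ in absolute value, commit to the indicated arm $A_\pm$, which is optimal. Otherwise $h\le2u$, and we follow the sign. The constraint of Task 1 gives
$$\big(\delta_B\min\{T,t^{-2}\}\big)^{1-\beta}\le T^\alpha h^{2\beta}=O(T^\alpha L^\beta R^{-\beta})=O(R^{1-\beta}).$$
Since $\beta<1$ in this task, the total regret is $O(R)$.

**Upper bound for Task 2.** Write $\delta=\delta_B=t$ and $p=(1-\beta)/\beta$, so that $L=R^{1+p}$. Follow the sign until the first $j\ge R^2$ with $|S_j|/j<1/R$. Then pull the probe $\lceil CL\rceil$ times and commit to the indicated arm $A_\pm$. For large $C$, this choice is wrong with probability at most $1/T$.

If $\delta\ge1/(2R)$, the first phase costs $O(R)$ by (9). If $\delta<1/(2R)$, it continues past a time $j\ge R^2$ with probability at most $2e^{-cj/(4R^2)}$. Its expected length is then $O(R^2)$, and its cost is $O(\delta R^2)=O(R)$.

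If entered, the second phase costs $O(\delta^pL+1)=O((\delta R)^pR+1)$. This is $O(R)$ when $\delta\le2/R$. When $\delta>2/R$, inequality (2) bounds the probability of entering it by $2e^{-c(\delta R)^2/4}$. The function $x^pe^{-cx^2/4}$ is bounded, so the expected cost is again $O(R)$.

**Lower bound.** Use the targets of Proposition 1(ii). The relative entropy between two laws of that form is $O((r-r')^2+(s-s')^2)$. Take $\delta_A=T^{-1/2}$, and choose the other parameters as follows.

- In Task 1, take $t=T^{-1/2}$ and $\delta_B=R/T$. Take $h^2=L/R$ if $\beta>0$, and $h=0$ if $\beta=0$.
- In Task 2, take $t=\delta_B=1/R$.

These choices satisfy the constraints. They give $\delta_B\le t$ and $\delta_Bt^{-2}=R\le\sqrt T$. When $\beta>0$, they also give $gL/h^2=R$.

In Definition 2, give $A_\pm$ the count $T$ and $B_\pm$ the count $t^{-2}$, all with reference parameters $(r,s)=(1,0)$. Give the probe the reference parameters $(1-g,h)$. Its count is $c_0L/h^2$ if $\beta>0$ and $T$ otherwise, where $c_0$ is a small constant.

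An arm that also fixes $W$ receives the same count and the corresponding marginal reference law. This multiplies $D$ by at most a constant. Every other arm has a fixed law in these targets and a constant gap. Give it that law as reference, and the count $T$.

Now $D=O(1)$ when $\sigma_A=+$, for either value of $\sigma_B$. Hence $B_\pm$, $A_-$, the probe and the constant-gap arms all have index $\Omega(R)$.

For $A_+$, use $\sigma_A=-$. If $\beta=0$, then $D=O(1)$ and the index is $\Omega(\sqrt T)$. If $\beta>0$, then $D\le C+Cc_0L$ and the index is $\Omega(T^{1/2-Cc_0})$. In that case $\alpha<1/2$, so the index is $\Omega(R)$ for small $c_0$. Theorem 2(i) gives $R_T^\star=\Omega(R)$. ∎

**Agents that observe only rewards.** In Task 1, take $t=h=1$ and $\delta_A=\delta_B=T^{-1/2}$. Apply Theorem 2(i) to the laws of $Y$ alone, with all counts equal to $T$ and the reference reward laws above. Then $D=O(1)$ for all four sign choices, so the worst-case regret is $\Omega(\sqrt T)$.

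## F Clique Confounding

**Proof of Theorem 1(c).** Suppose every c-component $\mathbf C$ is a clique, so that it has a single exogenous variable. Let $\mu_{\mathbf C}$ be the joint law of the response functions of its variables in all environments. This is an arbitrary distribution on the finite set of tuples that respect the selection diagram. Every source or target probability is a product of c-factors, each linear in one $\mu_{\mathbf C}$.

Where $P^i_{\mathbf z}(\mathbf v)>0$, the factor of $\mathbf C$ equals the product, over $V\in\mathbf C\setminus\mathbf Z$, of the conditional probability of its value given the values of its topological predecessors (Tian and Pearl, 2002). The data therefore fix this factor. Conversely, matching these factors reproduces $P^i_{\mathbf z}$ on its support, and hence everywhere. The compatible parameters thus form a product of polytopes $\mathcal F=\prod_{\mathbf C}\mathcal F_{\mathbf C}$.

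Assume that no arm is optimal throughout $\mathcal F$. Group together arms whose expected rewards agree on all of $\mathcal F$. Rewards are polynomials, so the points with no ties between groups form a dense open subset of $\mathcal F$. By continuity, two such points $\mu$ and $\mu'$ have different optimal groups.

Change $\mu$ into $\mu'$ one c-component at a time. A tie at an intermediate point is a proper algebraic condition on the pair $(\mu,\mu')$. After a small perturbation, there are no such ties. Two consecutive points then have different unique optimal groups.

On the segment joining these points, every arm's law and reward are affine in a parameter $u\in[0,1]$. The best reward is convex and piecewise affine. It is not affine, since otherwise an arm optimal at the midpoint would be optimal at both ends. So it has a kink at some $u_0\in(0,1)$. For some $c>0$, all small $v>0$ and every arm $a$,
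$$\Delta_a(u_0+v)+\Delta_a(u_0-v)\ge cv.$$

Take the laws at $u_0$ as references, with $n_a=T$ and $v=T^{-1/2}$. Since $u_0$ is interior, all relative entropies to the laws at $u_0\pm v$ are $O(v^2)$. Thus $D=O(1)$ at both points, and $\Gamma_T=\Omega(\sqrt T)$. Theorem 2(i) and the general $O(\sqrt T)$ upper bound give $R_T^\star\asymp\sqrt T$.

Finally, a bidirected graph that is not a disjoint union of cliques contains an induced path $W\leftrightarrow X\leftrightarrow Y$. Add only the edges $X\to W$ and $X\to Y$. Use the construction of Appendix E, with all other variables independent fair coins in the witnesses and in the source tables. The potential outcomes of $W$ and $Y$ are still independent, because these variables share no clique. Intervening on the other variables affects no reward, and observing them gives no information in the witnesses. Both bounds in Appendix E therefore carry over. ∎

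## G Limitations

**Computation and constants.** Algorithm 1 optimizes over all compatible models, and we do not claim that it is efficient. Its guarantee is polynomial in the number of arms and the size of the joint domain. Both can be exponential in the number of variables.

**Finer terms.** We do not determine the factor $(\log T)^{o(1)}$ in Theorem 1(a). The rates in parts (b) and (c) are exact up to constants.

**Exact source data.** Theorem 1 fixes the source distributions. The examples in part (b) rely on tight inequalities among them, and their domains and number of sources depend on $(\alpha,\beta)$. We do not know which pairs persist on open sets of source data. Theorem 2 and Corollary 1 do not require exact data.
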